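# Distribution-Based Invariant Networks: The Interaction Order Needed to Predict the Risk of Linear Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-based invariant networks describe a labelled dataset by averaging, over $k$-tuples of samples, functions that are invariant under permutations of the features. A main use of such meta-features is to predict how well a learning algorithm will do. We ask how large $k$ must be to predict the optimal risk of linear predictors of norm at most $B$, in the worst case over datasets in the unit ball of any dimension.

The first contribution concerns the hinge and logistic losses. When a fixed number of layers read the features, any fixed non-trivial precision requires $k\ge B^{2-o(1)}$, whatever the width and the readout. This nearly matches the order $O(B^2)$ at which a layer can simply train the model on each tuple. The bound comes from two explicit datasets with identical meta-features. One is separable with margin $k^{-1/2-o(1)}$, and on the other no linear predictor has a risk noticeably below that of the zero predictor.

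The second contribution concerns least squares. With $L$ such layers, the optimal worst-case error is $\Theta(\min\{1,B^2/(kL)^3\})$, so that order $B^{2/3}$ is necessary and sufficient at fixed depth and precision.

## 1 Introduction

A dataset does not change when its samples or its features are reordered, and a network that takes a dataset as input should respect both symmetries. The DIDA architecture of De Bie, Rakotoarison, Peyré and Sebag [1] does so by viewing the dataset as a distribution. Its first layer replaces each sample by the average of its invariant interactions with a second sample. Interactions among $k$ samples are proposed in [1, Appendix A] as an extension. Since a layer of order $k$ averages over all $k$-tuples, the order governs both the cost of the network and what it can see.

**Related works.** Networks on sets and distributions go back to [2, 3], and pooling over tuples is studied in [4]. Known lower bounds for invariant networks mostly concern universality or the separation of all orbits. They bear on the tensor order [5], the polynomial degree [6] or the embedding dimension [7]. Universality across input sizes is treated in [8]. Here the target is one specific function, the risk of a linear learner, and the bounds involve the regularization rather than the dimension.

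The closest work on the statistical side is that of Kong and Valiant [9]. Under distributional assumptions, they estimate the best linear fit from fewer samples than are needed to learn it, using products of inner products along chains of samples. Without such assumptions, testing linear separability takes a number of samples nearly linear in the dimension [10, 11]. These lower bounds do not apply to invariant layers. A layer computes an exact average over all tuples, and the readout can amplify any nonzero difference. A lower bound therefore needs two datasets whose statistics agree exactly.

Our proofs borrow several ideas.

- Indistinguishability is shown by a bijective game in the style of Hella [12]. The least-squares example is a parity chain in the style of Cai, Fürer and Immerman [13].
- The main example combines packed secret sharing [14] with the linear relaxation used in LP decoding [15]. The link between secret sharing and $k$-wise indistinguishability is developed in [16].
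- That a small mass of samples can mislead every convex learner is known from Long and Servedio [17].
- The least-squares upper bound combines the chain statistics of [9] with the trace-based analysis of conjugate gradients [18, 19].

**Motivations.** The second task of [1] is performance modelling for $k$-NN, SVM, logistic regression and linear classifiers trained by SGD. The largest gain over the baselines is reported for $k$-NN, whose predictions depend on distances between pairs of samples. The other learners solve a global optimization problem. Their risk can always be approximated by a *landmark* [20]: train on each $k$-tuple and average the results. The question is whether a learned invariant layer can succeed with a much smaller order.

**Contributions.** All bounds are worst-case over datasets in the unit ball, with no bound on the dimension. They concern networks whose hidden states are invariant vectors attached to samples, as in [1], with $L$ layers reading the features.

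Firstly, for the hinge and logistic losses, the landmark has the optimal exponent. At fixed $L$ and fixed non-trivial precision, the order needed for predictors of norm at most $B$ lies between $B^{2-O(1/\log\log B)}$ and $O(B^2)$ (Section 3.1). The parity chain only gives $B^{2/3}$, and we know of no earlier bound in terms of the margin for this model.

Secondly, for the square loss, the optimal error is determined up to absolute constants for all $B$, $k$ and $L$ (Section 3.2). The landmark order $B^2$ can then be replaced by $B^{2/3}$.

**Notations.** We write $[m]=\{1,\dots,m\}$. Norms are Euclidean and logarithms are in base 2. The image of a measure $\alpha$ by a map $h$ is $h_\sharp\alpha$.

## 2 Distribution-Based Invariant Networks for Performance Modelling

This section defines the function to be predicted and the networks that predict it.

### 2.1 The Risk as an Invariant Function

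A sample is a pair $z=(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. A dataset is a finitely supported probability distribution on samples. A permutation $\sigma\in S_d$ acts on the coordinates of $x$ and fixes $y$.

For a convex loss $\ell:\mathbb R\to[0,\infty)$ and a radius $B>0$, set
$$R_\alpha(w)=\mathbb E_{(x,y)\sim\alpha}\,\ell(y\langle w,x\rangle),\qquad V_{\ell,B}(\alpha)=\min_{\|w\|\le B}R_\alpha(w).$$
The function $V_{\ell,B}$ is invariant under $S_d$ and continuous for the convergence in law. Its values lie in $[0,\ell(0)]$, so a constant predicts it with error $\ell(0)/2$. We call a precision *non-trivial* if it is smaller than this.

A convex loss is a *margin loss* if it tends to $0$ at $+\infty$ and is differentiable at $0$ with $\ell'(0)<0$. Such a loss is non-increasing. The hinge, logistic, squared hinge and modified Huber losses used in [1] are margin losses. The square loss $(1-s)^2$ is not.

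### 2.2 Invariant Layers of Order $k$

**Definition 1** ($(k,L)$-networks). Let $k\ge2$ and $L\ge1$. Start from $h^0_\alpha=0$, and for $l\in[L]$ set
$$h^l_\alpha(z_1)=\mathbb E_{z_2,\dots,z_k\sim\alpha}\ \phi_l\big(z_1,\dots,z_k;\ h^{l-1}_\alpha(z_1),\dots,h^{l-1}_\alpha(z_k)\big).\tag{1}$$
Here $z_2,\dots,z_k$ are independent. Each $\phi_l$ is vector-valued, and is unchanged when one permutation $\sigma\in S_d$ is applied to its first $k$ arguments. The output is $\mathcal N(\alpha)=\psi\big((h^L_\alpha)_\sharp\alpha\big)$, for an arbitrary readout $\psi$.

No bound on the width and no regularity are assumed.

**Remark 1** (Comparison with [1]). DIDA is a $(2,1)$-network whatever its depth. Only its first layer reads the features, so the later layers are part of $\psi$. Its higher-order extension is a $(k,1)$-network. The case $L>1$ adds skip connections from the input.

### 2.3 Worst-Case Error

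The quantity studied below is
$$\mathcal E_\ell(B,k,L)=\sup_d\ \inf_{\mathcal N}\ \sup_\alpha\ |\mathcal N(\alpha)-V_{\ell,B}(\alpha)|,$$
where $\mathcal N$ ranges over $(k,L)$-networks and $\alpha$ over datasets in dimension $d$. The lower bounds thus allow the network to depend on $d$. The upper bounds only use inner products between samples, and hold with one network for all $d$.

## 3 Theoretical Analysis

This section states the results and outlines the arguments. Complete proofs are in Appendices A–C.

### 3.1 Margin Losses

The landmark gives the reference upper bound.

**Proposition 1.** *If $\ell$ is convex and $\Lambda$-Lipschitz, then $\mathcal E_\ell(B,k,L)\le2\Lambda B/\sqrt k$.*

The main result is the following example. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let $\ell$ be a margin loss and $0<\delta\le1/4$. There is $c=c(\ell,\delta)>0$ such that the following holds for all $k\ge16$ and $L\ge1$, with*
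$$\gamma=c\,k^{-1/2-CL/\log\log k}.$$
*There are two datasets $\alpha,\beta$ in a common dimension $d\le k^{1+CL/\log\log k}$ such that:*

1. *every $(k,L)$-network has the same output on $\alpha$ and $\beta$;*
2. *some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ on the whole support of $\alpha$;*
3. *$R_\beta(w)\ge(1-2\delta)\ell(0)$ for every $w\in\mathbb R^d$;*
4. *for $B\ge1/\gamma$, every minimizer of $R_\beta$ on the ball of radius $B$ misclassifies at least a fraction $1/2-\delta$ of $\beta$.*

By item 2, a minimizer of $R_\alpha$ on the same ball misclassifies at most a fraction $\ell(B\gamma)/\ell(0)$ of $\alpha$. For the hinge loss and $B\ge1/\gamma$, the trained classifier thus has accuracy $1$ on $\alpha$ and at most $1/2+\delta$ on $\beta$.

*Sketch of proof* (complete proof in Appendix B). Take $L$ fixed.

(i) A value is shared through a layered circuit of $k^{1+o(1)}$ Reed–Solomon gates, each with $t$ inputs. No $k$ gates reveal anything about the gates lying $D\approx\log_tk$ levels above them.

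(ii) The samples are the inequalities of a linear relaxation of the circuit, with the last level fixed. Changing the sharing amounts to permuting the features. As a result, each layer of the network uncovers at most $D$ further levels.

(iii) The datasets differ in one heavy sample, up to sign, which asserts the right value in $\alpha$ and a wrong value in $\beta$. The distance of the code yields a linear refutation of the wrong value. Its weights grow by a factor $2$ per level, whereas the number of gates needed to see through the circuit grows by a factor $t$. Letting $t$ grow slowly gives the exponent $1/2$. ∎

**Theorem 2.** *(a) Fix a Lipschitz margin loss $\ell$, a depth $L$ and a precision $0<\theta<\ell(0)/2$. As $B\to\infty$, the least order $k$ with $\mathcal E_\ell(B,k,L)\le\theta$ satisfies*
$$B^{2-O(1/\log\log B)}\le k\le O(B^2).$$
*(b) For the hinge loss, there is an absolute constant $c>0$ such that, for all $B\ge3$, $k\ge16$ and $L\ge1$,*
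$$c\min\big\{1,\ B\,k^{-1/2-CL/\log\log k}\big\}\le\mathcal E_{\rm hinge}(B,k,L)\le\min\big\{1,\ 2B\,k^{-1/2}\big\}.$$

**Remark 2** (Role of the depth). The exponents match when $L=o(\log\log k)$. Some restriction on $L$ is necessary. Suppose the hidden state holds $y\langle w,x\rangle$ and $\|w\|^2$, and let $g$ be a subgradient of $R_\alpha$ at $w$. One pairwise layer computes $y\langle g,x\rangle$, $\langle g,w\rangle$ and $R_\alpha(w)$, and a second one computes $\|g\|^2$. Two layers thus perform a step of projected subgradient descent. For a Lipschitz loss, order $2$ therefore achieves any fixed precision at depth $O(B^2)$.

### 3.2 Square Loss

**Theorem 3.** *For the square loss, there are absolute constants $c,C>0$ such that, for all $B>0$, $k\ge2$ and $L\ge1$,*
$$c\min\Big\{1,\frac{B^2}{(kL)^3}\Big\}\le\mathcal E_{\rm sq}(B,k,L)\le C\min\Big\{1,\frac{B^2}{(kL)^3}\Big\}.$$

*Sketch of proof* (complete proof in Appendix C). A $(k,L)$-network can minimize the risk over a Krylov space with $L(k-1)$ generators. The second-moment matrix has trace at most $1$, which gives the cubic rate. The lower bound is a chain of $2kL$ linear equations, with or without a change of sign. ∎

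**Remark 3** (Equations and inequalities). Suppose $y=\langle w,x\rangle$ holds on $\alpha$ with $\|w\|\le B$, while the square risk on $\beta$ is always at least $1/2$. By Theorem 3, order $O(B^{2/3})$ separates the two datasets. No example built on linear equations in this way can prove Theorem 1, whose construction relies on inequalities with large slack.

**Remark 4** (Universality). Since $V_{\ell,B}$ is continuous and invariant, these lower bounds show that [1, Theorem 1] cannot hold as stated in every dimension. Its proof applies the elementary symmetric polynomials to each sample. This determines each sample up to its own permutation, but not the dataset up to one common permutation.

## 4 Conclusion

At fixed depth and precision, and in the worst case, invariant meta-features need order $B^{2-o(1)}$ to predict the risk of a linear SVM or of logistic regression. This is nearly the order at which each tuple suffices for training. For least squares, order $B^{2/3}$ is necessary and sufficient.

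The hard datasets are sparse and highly symmetric, and the results make no claim about typical benchmarks. Two questions remain open: whether the factor $k^{o(1)}$ in Theorem 1 can be removed, and how order and depth trade off for margin losses beyond depth $o(\log\log k)$.

## Appendix A. Building Indistinguishable Datasets

**A criterion for equal outputs.** The first lemma allows a different permutation for each tuple of parts of the dataset.

**Lemma 1.** *Let $\alpha=\sum_c\alpha_c$ and $\beta=\sum_c\beta_c$ be datasets, written as finite sums of non-negative measures indexed by the same set of* cells. *Suppose that non-empty sets $G_l(c)\subset S_d$, for $0\le l\le L$, satisfy:*

*(a) $\sigma_\sharp\alpha_c=\beta_c$ for every $\sigma\in G_l(c)$;*

*(b) for all $l<L$, all cells $c_1,\dots,c_k$ and all $\sigma\in G_{l+1}(c_1)$, some $\sigma'\in\bigcap_iG_l(c_i)$ coincides with $\sigma$ on the support of $\alpha_{c_1}$.*

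*Then every $(k,L)$-network has the same output on $\alpha$ and $\beta$.*

*Proof.* We show by induction on $l$ that
$$h^l_\beta(\sigma z)=h^l_\alpha(z)\qquad\text{for all }\sigma\in G_l(c),\ z\in\operatorname{supp}\alpha_c.$$
This is clear for $l=0$. Let $\sigma\in G_{l+1}(c_1)$ and $z\in\operatorname{supp}\alpha_{c_1}$. Expand (1) for $h^{l+1}_\alpha(z)$ as a sum, over $c_2,\dots,c_k$, of integrals against $\alpha_{c_2}\otimes\dots\otimes\alpha_{c_k}$.

In each term, apply to all samples the permutation $\sigma'$ given by (b). The function $\phi_{l+1}$ is invariant, and the hidden states agree by induction. Moreover $\sigma'z=\sigma z$, and each $\alpha_{c_i}$ is sent to $\beta_{c_i}$. The term therefore equals the corresponding term of $h^{l+1}_\beta(\sigma z)$.

At $l=L$, condition (a) gives $(h^L_\alpha)_\sharp\alpha_c=(h^L_\beta)_\sharp\beta_c$. Summing over $c$ concludes. ∎

**From linear inequalities to datasets.** A *system* consists of:

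- a finitely supported probability $\mu$ on vectors of norm at most $M$, where $M\ge1$;
- two vectors $\pi_0,\pi_1$ of norm at most $1$;
- a vector $w^*$ and a non-negative measure $\nu\le\mu$,

such that
$$\langle w^*,u\rangle\ge0\ \text{ on }\operatorname{supp}\mu,\qquad\langle w^*,\pi_0\rangle=1,\qquad\int u\,d\nu(u)=-\pi_1.\tag{2}$$

Add one feature, with basis vector $e_*$. For $0<\varepsilon\le\delta\le1/4$ and $b\in\{0,1\}$, let the random vector $\zeta$ be
$$\begin{cases}\zeta^+=e_*&\text{with probability }(1-\varepsilon)(1+\delta)/2,\\ \zeta^-=2\pi_b-e_*&\text{with probability }(1-\varepsilon)(1-\delta)/2,\\ \zeta_u=e_*+4u/\varepsilon,\quad u\sim\mu,&\text{with probability }\varepsilon.\end{cases}$$
Let $y$ be an independent uniform sign and $x=\frac{\varepsilon}{5M}\,y\zeta$, so that $\|x\|\le1$. The law of $(x,y)$ is called $\alpha$ when $b=0$ and $\beta$ when $b=1$. Put
$$B_0=\frac{5M}{\varepsilon}\sqrt{1+\|w^*\|^2}.$$

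**Lemma 2.** *(i) Some $w$ of norm $B_0$ satisfies $y\langle w,x\rangle\ge1$ on $\operatorname{supp}\alpha$. Equality holds throughout if $w^*$ is orthogonal to $\operatorname{supp}\mu$.*

*(ii) Under $\beta$, the law of $yx$ dominates a centered measure of mass at least $1-2\delta$. Hence $R_\beta(w)\ge(1-2\delta)\ell(0)$ for every $w$ and every non-negative convex $\ell$.*

*(iii) Let $\ell$ be a margin loss, and let $\varepsilon$ be small enough in terms of $\ell$ and $\delta$ only. For $B\ge B_0$, every minimizer of $R_\beta$ on the ball of radius $B$ misclassifies at least a fraction $1/2-\delta$ of $\beta$.*

*Proof.* Write predictors as $\frac{5M}\varepsilon w$, so that their margins are $\langle w,\zeta\rangle$. For (i), take $w=e_*+w^*$ and use (2).

(ii) Let $\bar\nu\le1$ be the mass of $\nu$. For $b=1$, (2) gives
$$\zeta^-+\Big(1-\frac{\varepsilon\bar\nu}2\Big)\zeta^++\frac\varepsilon2\int\zeta_u\,d\nu=0.$$
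The weights in this identity sum to $2$. After multiplication by $(1-\varepsilon)(1-\delta)/2$, they are dominated by the law of $\zeta$ and have mass at least $1-2\delta$. The bound on the risk follows from $\ell\ge0$ and Jensen's inequality.

(iii) Let $\kappa=-\ell'(0)>0$, so that $\ell(s)\ge\ell(0)-\kappa s$ for all $s$. Suppose that both margins $\xi^\pm=\langle w,\zeta^\pm\rangle$ are non-negative, and put $S=\xi^++\xi^-=2\langle w,\pi_1\rangle$. The points $\zeta^\pm$ contribute at least $(1-\varepsilon)\ell(0)-\kappa S$ to the risk. The other points contribute at least
$$\varepsilon\int\ell(\langle w,\zeta_u\rangle)\,d\nu\ \ge\ -\kappa\varepsilon\int\langle w,\zeta_u\rangle\,d\nu\ =\ \kappa(2S-\varepsilon\bar\nu\xi^+)\ \ge\ \kappa S.$$
The risk is thus at least $(1-\varepsilon)\ell(0)$.

On the other hand,
$$r(s):=\frac{1+\delta}2\ell(s)+\frac{1-\delta}2\ell(-s)=\ell(0)-\delta\kappa s+o(s).$$
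Fix $s\in(0,1]$ with $r(s)<\ell(0)$, and take $\varepsilon$ so small that $r(s)<(1-\varepsilon)\ell(0)$. The choice $w=se_*$ gives a predictor of norm at most $B_0$. Its risk is $(1-\varepsilon)r(s)+\varepsilon\ell(s)\le r(s)$. Hence a minimizer has $\xi^+<0$ or $\xi^-<0$. Each of the two points has mass at least $1/2-\delta$. ∎

To apply Lemma 1 to these datasets, we split $\mu$ into parts, each of which gives a cell. The points $\zeta^\pm$ form one more cell, called the *probe*. All permutations used will fix $e_*$. Condition (a) then holds for a part of $\mu$ if $\sigma$ preserves that part, and for the probe if $\sigma\pi_0=\pi_1$.

## Appendix B. Proofs on Margin Losses

### B.1 Detailed proof of Theorem 1

**Parameters.** Let $t=\lceil\sqrt{\log k}\rceil\ge2$. Let $D$ be the least integer with $t^{D-2}\ge4k$, and put $J=(L+1)D$. Choose a prime $q$ with $5t\le q\le10t$. Let $\mathcal C$ be the space of polynomials of degree less than $2t$ over $\mathbb F_q$, and put $Q=|\mathcal C|=q^{2t}$.

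**The circuit.** Number the axes of the grid $[t]^D$ modulo $D$. For $0\le j\le J$, a *gate of level $j$* is a pair $(\lambda,\omega)$, where $\lambda$ is a line of the grid parallel to axis $j$ and $\omega\in[4]^j$ is a word. There are $n_j=t^{D-1}4^j$ such gates.

The gate has $t$ *input wires* $(p,\omega)$ and $4t$ *output wires* $(p,\omega i)$, with $p\in\lambda$ and $i\in[4]$. If a gate $v$ has level $j<J$, each of its output wires $s$ is an input of exactly one gate of level $j+1$. We call this gate the *child* $v_s$. Conversely, each input wire of a gate of positive level is an output of exactly one gate.

The circuit is locally a tree:

> **(T)** For $h\le D-1$, distinct downward paths of length $h$ from a gate end at distinct gates.

Indeed, a path starting at level $j$ chooses $h$ letters and one coordinate on each of the axes $j,\dots,j+h-1$. Its last gate is parallel to axis $j+h$, which is none of these axes. That gate therefore records all the choices.

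Each gate assigns distinct points of $\mathbb F_q$ to its $5t$ wires. For a polynomial $f$ placed at a gate, $f(s)$ denotes its value at the point that this gate assigns to the wire $s$. Let
$$\Gamma=\big\{P=(P_v)_v:\ P_v\in\mathcal C,\ \ P_v(s)=P_{v_s}(s)\text{ for every gate }v\text{ and every child }v_s\big\}.$$
This is an additive group. It contains the family in which every $P_v$ is the constant $1$.

**Lemma 3.** *Let $D\le j\le J$, and mark fewer than $(t+1)^{D-1}$ gates, all of level at least $j$. For every $P\in\Gamma$, there is $P'\in\Gamma$ that equals $P$ on all gates of level at most $j-D$ and vanishes on all marked gates.*

*Proof.* Proceeding from level $J$ upwards, call a gate *blocked* if it is marked or has more than $t$ blocked children. Let $b_i$ and $k_i$ be the numbers of blocked and marked gates of level $i$.

Exactly $t\,b_{i+1}$ wires enter the blocked gates of level $i+1$. Each unmarked blocked gate of level $i$ emits more than $t$ of these wires. Hence $b_i\le k_i+b_{i+1}$, and so $b_j<(t+1)^{D-1}$.

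No gate of level less than $j$ is marked. By (T), a blocked gate of level $j-D+1$ would have at least $(t+1)^{D-1}$ blocked descendants of level $j$. So no gate of level $j-D+1$ is blocked.

Keep $P$ up to level $j-D$, and define $P'$ on the following levels in turn. At a blocked gate, take the zero polynomial. At an unblocked gate, take a polynomial that has the required values on the $t$ inputs and vanishes on the at most $t$ wires leading to blocked children. Such a polynomial exists in $\mathcal C$ by interpolation. Every blocked gate then receives zeros on all its inputs, so $P'\in\Gamma$. ∎

**The system.** There is one feature for each gate $v$ and each $f\in\mathcal C$, with basis vector $e_{v,f}$. An element $P\in\Gamma$ permutes the features by $e_{v,f}\mapsto e_{v,f+P_v}$. For a wire $s$ of $v$ and $a\in\mathbb F_q$, put
$$m_{v,s,a}=\sum_{f:\,f(s)=a}e_{v,f},\qquad\Delta_v=\sum_{f\ne0}e_{v,f}.$$

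Attach a list $U_v$ of vectors to each gate. If $v$ has level $J$, the list contains only $-\Delta_v$. Otherwise it consists of
$$e_{v,f},\qquad e_{v_s,f},\qquad m_{v_s,s,a}-m_{v,s,a},$$
for all $f\in\mathcal C$, all output wires $s$ of $v$ and all $a\in\mathbb F_q$. Each list has at most $(4t+1)Q+4tq\le Q^2$ vectors, each of norm at most $\sqrt Q$.

Draw a level $j$ with probability $2^j/(2^{J+1}-1)$, a uniform gate $v$ of that level, and a uniform $u\in U_v$. Let $\mu$ be the law of $Au$, where $A=2^{J+2}Q^2$. We may take $M=A\sqrt Q$.

For $b\in\{0,1\}$, viewed as a constant polynomial, let $\pi_b$ be the average of $e_{v,b}$ over the gates of level $0$. Let $w^*=\sum_ve_{v,0}$, the sum being over all gates. Then $\langle w^*,\pi_0\rangle=1$, and $\langle w^*,u\rangle\in\{0,1\}$ for every $u$ in every list.

**The refutation.** It remains to construct $\nu$. Let $v$ have level less than $J$, and let $\mathrm{wt}(f)$ be the number of its output wires with $f(s)\ne0$. A nonzero $f\in\mathcal C$ has fewer than $2t$ roots, so $2t<\mathrm{wt}(f)\le4t$. We have
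$$\sum_s\Delta_{v_s}-2t\Delta_v=\sum_s\sum_{\substack{f\ne0\\ f(s)=0}}e_{v_s,f}\ +\ \sum_s\sum_{a\ne0}\big(m_{v_s,s,a}-m_{v,s,a}\big)\ +\ \sum_{f\ne0}\big(\mathrm{wt}(f)-2t\big)e_{v,f}.$$
Thus $\frac1{2t}\sum_s\Delta_{v_s}-\Delta_v$ is a combination of $U_v$ with coefficients in $[0,1]$.

Let $\bar\Delta_j$ be the average of $\Delta_v$ over level $j$. Each gate has $t$ inputs and $n_{j+1}=4n_j$. The average of the preceding vector over level $j$ is therefore $2\bar\Delta_{j+1}-\bar\Delta_j$. Telescoping gives
$$-\pi_1=(\bar\Delta_0-\pi_1)+\sum_{j<J}2^j\big(2\bar\Delta_{j+1}-\bar\Delta_j\big)-2^J\bar\Delta_J.$$
The first term is the average of $\sum_{f\ne0,1}e_{v,f}$ over level $0$. Consequently
$$-\pi_1=\sum_{j=0}^J\frac{2^j}{n_j}\sum_{v\text{ of level }j}\ \sum_{u\in U_v}a_{v,u}\,u,\qquad\text{with }0\le a_{v,u}\le2.$$
Let $\nu$ put mass $2^ja_{v,u}/(n_jA)$ at $Au$ for each triple $(j,v,u)$. This mass is at most $2^j/(2^{J+1}n_jQ^2)$, which is at most the probability of drawing that triple. Hence $\nu\le\mu$, and (2) holds.

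**Indistinguishability.** The cells are the probe and one cell for each gate $v$, carrying the part of $\mu$ drawn from $U_v$. The cell $v$ *touches* the gate $v$ and its children. Its vectors are supported on the features of these gates. Any $k$ gate cells touch at most $k(4t+1)<(t+1)^{D-1}$ gates.

Let $\Gamma_1$ be the set of $P\in\Gamma$ equal to the constant $1$ on all gates of level $0$. Put $G_l(\text{probe})=\Gamma_1$, and
$$G_l(v)=\begin{cases}\{P\in\Gamma_1:\ P\text{ vanishes on the gates touched by }v\}&\text{if }v\text{ has level}\ge J-lD,\\ \Gamma_1&\text{otherwise.}\end{cases}$$
Since $J-lD\ge D$, these sets are non-empty, by Lemma 3 applied to the constant family $1$.

We check condition (a) of Lemma 1. Every $P\in\Gamma_1$ sends $\pi_0$ to $\pi_1$. If $v$ has level less than $J$, every $P\in\Gamma$ permutes $U_v$, because it shifts the index $a$ in $m_{v,s,a}$ and in $m_{v_s,s,a}$ by the same amount. If $v$ has level $J$, every $P\in G_l(v)$ has $P_v=0$, and so fixes $\Delta_v$.

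We check condition (b). Let $l<L$, $j=J-lD$ and $P\in G_{l+1}(c_1)$.

- Suppose $c_1$ is the probe or has level less than $j-D$. Its vectors only involve gates of level at most $j-D$. Mark the gates touched by those $c_i$ of level at least $j$, and apply Lemma 3 with $j$. The resulting $P'$ lies in every $G_l(c_i)$ and acts as $P$ on $c_1$.
- Suppose $c_1$ has level at least $j-D$. Then $P$ vanishes on the gates that $c_1$ touches. Mark the gates touched by those $c_i$ of level at least $j-D$, and apply Lemma 3 with $j-D\ge D$. The resulting $P'$ lies in every $G_l(c_i)$. Both $P$ and $P'$ act trivially on $c_1$.

Lemma 1 now gives item 1 of the theorem.

**Size of the margin.** Fix $\varepsilon=\varepsilon(\ell,\delta)$ as in Lemma 2(iii). The number of gates is $\|w^*\|^2$, so $1+\|w^*\|^2\le t^{D-1}4^{J+1}$. Minimality of $D$ gives $t^{D-1}<4kt^2$. Therefore
$$B_0\le\frac{80}\varepsilon\,t\,(10t)^{5t}\,4^{J}\sqrt k,\qquad d\le16\,t^2(10t)^{2t}\,4^Jk.$$
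Both $D$ and $t\log(10t)$ are $O(\log k/\log\log k)$, and $J\le2LD$. This gives the bound on $d$, and $B_0\le1/\gamma$ for suitable $c$ and $C$. Items 2, 3 and 4 follow from Lemma 2. ∎

### B.2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $\hat R$ be the empirical risk on $z_1,\dots,z_k$. Take $\phi_1=\min_{\|w\|\le B}\hat R(w)$, which is invariant. Let any later layers copy the hidden state, and let $\psi$ be the mean. The output is $\mathbb E\min_{\|w\|\le B}\hat R(w)\le V_{\ell,B}(\alpha)$.

Conversely, for a $\Lambda$-Lipschitz loss and independent samples in the unit ball, the Rademacher bound [21, Lemmas 26.2, 26.9 and 26.10] states that
$$\mathbb E\sup_{\|w\|\le B}\big(R_\alpha(w)-\hat R(w)\big)\le\frac{2\Lambda B}{\sqrt k}.$$
The output is thus at least $V_{\ell,B}(\alpha)-2\Lambda B/\sqrt k$. ∎

*Proof of Theorem 2.* The upper bounds follow from Proposition 1 and from $0\le V_{\ell,B}\le\ell(0)$.

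(a) For $k\ge16$, Theorem 1 gives
$$\mathcal E_\ell(B,k,L)\ge\tfrac12\big((1-2\delta)\ell(0)-\ell(B\gamma)\big).$$
Fix $\delta$ with $(1-2\delta)\ell(0)>2\theta$. Since $\ell$ tends to $0$, an error at most $\theta$ forces $B\gamma=O(1)$, that is,
$$k^{1+2CL/\log\log k}=\Omega(B^2).$$
For large $B$ this excludes $k=16$, and hence all smaller orders. It also forces $k\ge B$. Then $\log\log k\ge\log\log B$, and the claim follows.

(b) Take the datasets of Theorem 1 with $\delta=1/4$, and put $\eta=\min\{1/2,B\gamma/3\}$. Add one feature. Keep uniform labels, and let the new signed sample $y'x'$ be, with probability $1/3$ each,
$$\tfrac12(yx,\,1),\qquad\tfrac12\big(0,\,\tfrac1{1-\eta}\big),\qquad\tfrac12(0,\,-1).$$
These vectors lie in the unit ball. Lemma 1 still applies, with the new feature fixed and the two new points placed in the probe. Three times the hinge risk of the predictor $2(w,s)$ equals
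$$\mathbb E\big(1-s-y\langle w,x\rangle\big)_++\Big(1-\frac s{1-\eta}\Big)_++(1+s)_+.\tag{3}$$

For $\alpha$, take $s=1-\eta$ and a vector $w$ of norm $\eta/\gamma$ with all margins at least $\eta$. Then (3) equals $2-\eta$. The predictor has norm at most $2\sqrt{1+B^2/9}\le B$.

For $\beta$, Lemma 2(ii) provides a centered part of mass $1/2$. For every $(w,s)$, expression (3) is then at least
$$\frac{1-s}2+\frac{1-\eta}2\Big(1-\frac s{1-\eta}\Big)+(1+s)=2-\frac\eta2.$$
The optimal risks differ by at least $\eta/6$, so $\mathcal E_{\rm hinge}\ge\eta/12$. ∎

## Appendix C. Proofs on the Square Loss

**Upper bound in Theorem 3.** Write $\zeta=yx$, $b=\mathbb E\zeta$ and $\Sigma=\mathbb E\,\zeta\zeta^\top$. Then $\operatorname{tr}\Sigma\le1$ and
$$R_\alpha(w)=1-2\langle b,w\rangle+\langle w,\Sigma w\rangle.$$

Define $(Tf)(z)=\mathbb E_{z'\sim\alpha}\langle\zeta,\zeta'\rangle f(z')$. A layer of order $k$ can keep a hidden state $f$ and append $Tf,\dots,T^{k-1}f$. To do so, it averages the invariant functions $\langle\zeta_1,\zeta_2\rangle\cdots\langle\zeta_{i-1},\zeta_i\rangle f(z_i)$ for $2\le i\le k$. Starting from the constant function $1$, the $L$ layers compute
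$$T^j1=\langle\zeta,\Sigma^{j-1}b\rangle,\qquad1\le j\le N:=L(k-1).$$

Let $K=\operatorname{span}(b,\Sigma b,\dots,\Sigma^{N-1}b)$. The joint law of these functions determines the risk of each combination $\sum_jc_j\Sigma^{j-1}b$. It also determines its norm, because
$$\langle\Sigma^{i-1}b,\Sigma^{j-1}b\rangle=\mathbb E\,[T^i1\cdot T^{j-1}1].$$
The readout can therefore return $\min\{R_\alpha(w):w\in K,\ \|w\|\le B\}$, which lies between $V_{\ell,B}(\alpha)$ and $1$.

Let $\bar w$ minimize the risk on the whole ball. The optimality conditions give $(\Sigma+\lambda I)\bar w=b$ for some $\lambda\ge0$. If $N=1$, projecting $\bar w$ onto $K$ keeps the linear term of the risk and raises the risk by at most $B^2$, as required.

Suppose $N\ge2$, and put $m=\lfloor N/2\rfloor+1\ge2$. The Fejér polynomial
$$F(s)=\prod_{j=1}^{m-1}\Big(1-\frac s{\sin^2(j\pi/m)}\Big)\qquad\text{satisfies}\qquad F(\sin^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}.$$
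Hence $0\le F(s)\le1$ and $sF(s)\le m^{-2}$ on $[0,1]$. At most $m-1$ eigenvalues $s_i$ of $\Sigma$ exceed $1/m$. The polynomial
$$p(s)=F(ms)\prod_{s_i>1/m}(1-s/s_i)$$
thus has degree at most $2m-2\le N$. On the spectrum of $\Sigma$, it satisfies $0\le p(s)\le1$ and $s\,p(s)\le m^{-3}$. All its roots are positive, and one of them is $\sin^2(\pi/m)/m\le\pi^2/m^3$. Since $p(0)=1$, we get $p(-\lambda)\ge1+\lambda m^3/\pi^2$.

Set $w=\bar w-p(\Sigma)\bar w/p(-\lambda)$. The polynomial $1-p(s)/p(-\lambda)$ is divisible by $s+\lambda$, so $w\in K$. It takes values in $[0,1]$ on the spectrum, so $\|w\|\le B$. Since $\nabla R_\alpha(\bar w)=-2\lambda\bar w$,
$$R_\alpha(w)-R_\alpha(\bar w)=\frac{2\lambda\langle\bar w,p(\Sigma)\bar w\rangle}{p(-\lambda)}+\frac{\langle\bar w,\Sigma\,p(\Sigma)^2\bar w\rangle}{p(-\lambda)^2}\le\frac{(2\pi^2+1)B^2}{m^3}.$$
As $m\ge kL/4$, the upper bound follows. ∎

**Lower bound in Theorem 3.** Let $n=2kL$. For $0\le i\le n$, take two features and put $f_i=(e_{i,+}-e_{i,-})/\sqrt2$. Exchanging the two features changes the sign of $f_i$. Each $g\in\{\pm1\}^{n+1}$ therefore acts as a permutation of the features, by $f_i\mapsto g_if_i$.

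Let $\mu$ be uniform on the $2n$ vectors $\pm n(f_i-f_{i-1})$, for $i\in[n]$. Let $\nu$ be its restriction to the vectors with sign $+$. Put
$$\pi_0=\frac{f_0+f_n}2,\qquad\pi_1=\frac{f_0-f_n}2,\qquad w^*=\sum_{i=0}^nf_i.$$
Then (2) holds with $M=\sqrt2\,n$, and $w^*$ is orthogonal to $\operatorname{supp}\mu$. Apply Lemma 2 with $\varepsilon=\delta=1/4$. The square risk on $\alpha$ vanishes at a predictor of norm $B_0=O((kL)^{3/2})$. On $\beta$ it is always at least $1/2$.

The cells are the probe and the edges $i\in[n]$, where edge $i$ joins the vertices $i-1$ and $i$. Let $G_l(\text{probe})$ be the set of $g$ with $g_0=1$ and $g_n=-1$. Let $G_l(i)$ be its subset on which $g_{i-1}=g_i$, with the further requirement that this common value is $+1$ if $i\le lk$, and $-1$ if $i>n-lk$. These sets are non-empty for $l\le L$, and satisfy condition (a) of Lemma 1.

For condition (b), let $g\in G_{l+1}(c_1)$. The edges among $c_1,\dots,c_k$ form vertex-disjoint runs, each of at most $k$ consecutive edges. We give a constant sign to the vertices of each run.

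- A run containing an edge $i\le\max(lk,1)$ receives $+1$. It lies within the first $(l+1)k$ edges.
- A run containing an edge $i>n-\max(lk,1)$ receives $-1$. It lies within the last $(l+1)k$ edges.

These two cases are disjoint. If $c_1$ belongs to such a run, $g$ already has that sign on $c_1$. If $c_1$ belongs to another run, give that run the sign of $g$ on $c_1$. Give arbitrary signs to the remaining runs and vertices, with $+1$ at vertex $0$ and $-1$ at vertex $n$. This proves (b).

Finally, put $\eta=\min\{1,B/B_0\}$, and flip the label with probability $(1-\eta)/2$ in both datasets. Flipping commutes with permutations of the features, so Lemma 1 still applies. The new risks satisfy
$$R'(\eta w)=1-\eta^2+\eta^2R(w).$$
On the ball of radius $B$, the optimal risk is $1-\eta^2$ for the first dataset and at least $1-\eta^2/2$ for the second. Every $(k,L)$-network gives both the same output, so
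$$\mathcal E_{\rm sq}(B,k,L)\ge\frac{\eta^2}4\ge c\min\Big\{1,\frac{B^2}{(kL)^3}\Big\}.\qquad∎$$
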